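\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\cK}{\mathcal K}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\supp}{supp}

\title{\bf Extracting Compact Rule Sets in Polynomial Time: Spurious Interactions Are Unavoidable in the Worst Case if Clique Is Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rule extraction replaces a tree ensemble with a short weighted sum of decision rules, and features that share a rule are read as interacting. We ask what extraction can guarantee in polynomial time. Consider data on a fixed number $d\ge3$ of features, generated by an additive function that combines $K$ of the $m$ leaves of a given ensemble. Assume that $k$-Clique has no randomized fixed-parameter algorithm, and fix $\varepsilon>0$. We prove that any polynomial-time procedure returning at most $m^{1-\varepsilon}$ rules must, in the worst case, either incur constant prediction error or report more than $K^{\lceil d/2\rceil-\varepsilon}$ rules that each involve at least $\lceil d/2\rceil$ features. This holds although the true function has no interactions, and even if the procedure may use arbitrary axis-parallel rules. The order $\lceil d/2\rceil$ is sharp for noiseless data: we give a polynomial-time algorithm that fits such data exactly with $\mathrm{poly}(K)$ rules of at most this order. A single tree with $O(K^d)$ leaves can also be fitted efficiently. Under the same assumption, the worst-case number of rules that an efficient procedure needs is therefore $K^{\Theta(d)}$.
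\end{abstract}

\section{Introduction}

Random forests and boosted trees predict well on tabular data, but a fitted ensemble has far too many leaves to read. Rule extraction replaces it with a weighted sum of a few decision rules \citep{friedman,meinshausen}. \citet{liu} recently proposed a discrete optimization estimator that limits both the number of rules and their depth. In their study of intensive care stays, ten rules nearly match a thousand boosted trees. One of these rules combines mechanical ventilation with a large number of diagnoses, and a reader will naturally conclude that the two factors interact.

That work offers two algorithms. The exact one satisfies an oracle inequality for every design, but has no polynomial bound on its running time. The approximate one is fast in practice, but has no statistical guarantee.

\medskip\noindent\textbf{Motivation:}
One might hope to close this gap by letting an efficient algorithm use somewhat more rules, including rules that are not in the ensemble. When the number of features is fixed, related problems support this hope. The best single tree of a given size can be found by dynamic programming, and the smallest consistent union of boxes can be approximated within a logarithmic factor \citep{blumer}.

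We show that weighted sums of rules behave differently, and we determine how much depth an efficient algorithm must be allowed. Call the number of features in a rule its \emph{order}. Our contributions are as follows.

\begin{itemize}
\item Suppose that noiseless responses are a combination of $K$ leaves of an ensemble with a fixed number $T$ of trees. We give a polynomial-time algorithm that fits them exactly with $\mathrm{poly}(K)$ rules, each an intersection of at most $\lceil T/2\rceil$ leaves. It needs no condition on the design (\S\ref{sec:low}).

\item Assuming that $k$-Clique has no randomized fixed-parameter algorithm, we show that this threshold is optimal. The hard instances have $d\ge3$ features, one tree per feature, $m$ leaves and an additive regression function. A polynomial-time procedure that is always accurate, and returns at most $m^{1-\varepsilon}$ rules, must sometimes report more than $K^{\lceil d/2\rceil-\varepsilon}$ rules of order at least $\lceil d/2\rceil$ (\S\ref{sec:theory}).

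\item Under the same assumption, the best worst-case exponent of $K$ in the number of rules lies between $\lceil d/2\rceil$ and $d$. For noiseless additive instances on three features it equals $2$ (\S\ref{sec:few}, \S\ref{sec:theory}).

\item The lower bound persists under Gaussian noise, where the exact estimator of \citet{liu} attains error $O(n^{\varepsilon-1}\log^2n)$ on the same instances with $K$ rules of order one (\S\ref{sec:theory}).
\end{itemize}

\subsection{Preliminaries and Related Work}

\noindent\textbf{Rules and Ensembles:}
A \emph{rule} is the indicator of a product of intervals in $\R^d$. Its order is the number of these intervals that differ from $\R$, so it is at most the number of conditions in the rule. A \emph{rule set} is a linear combination of rules. Every node of a decision tree is a rule, and so is every intersection of nodes.

\medskip\noindent\textbf{Compression:}
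\citet{vidal} show that finding the smallest tree equivalent to an ensemble is NP-hard. \citet{pace} combine pruning with the generation of new learners. In constant dimension, \citet{bshouty} relate proper learning of axis-parallel concepts to size minimization and derive hardness results. \citet{karloff} show that writing a fully observed matrix as a shortest weighted sum of rectangles is NP-hard but approximable within a constant factor. We know of no earlier lower bound for unrestricted rule sets whose exponent grows with a fixed dimension, nor of a computational threshold for the order of the rules.

\medskip\noindent\textbf{Sparse Regression:}
\citet{zhang} establish a conditional gap between efficient and optimal sparse estimators. For regression on $p$ columns, \citet{foster} rule out a sparsity overhead of $2^{\log^{1-\delta}p}$, unless NP has randomized quasi-polynomial algorithms. Over finite fields, Song recently obtained nearly linear inapproximability for the nearest codeword problem; see the account of \citet{gao}. These results confine the output to a given dictionary. Theorem~\ref{thm:upper} shows that this restriction matters for trees, since intersections of leaves can make the problem tractable. \citet{hirahara} proves hardness against arbitrary short programs, with a growing number of features.

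\medskip\noindent\textbf{Our Approach:}
The algorithm uses sunflowers \citep{erdos} to break the data into local linear relations, in the spirit of kernelization for sparse constraint problems \citep{kratsch}. It then treats each half of the ensemble as one variable.

The lower bound rests on a converse: from any fit of order below $d/2$ on a suitable design, one can read off an additive fit of comparable sparsity. We prove this by combining the symmetrization of \citet{minsky} with an identity that merges features in pairs. A random restriction, in the spirit of \citet{krause}, converts high order into many rules. We also need hard sparse linear systems over the reals that tolerate errors. We construct them from hashing at all scales and the local testing of tensor codes, adapting arguments of \citet{bensasson} and \citet{viderman}.

\section{The Extraction Problem}

\noindent\textbf{Notation:}
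The design consists of $x_1,\dots,x_n\in\R^d$, with repetitions allowed, and $\|g\|_n^2=n^{-1}\sum_i g(x_i)^2$. Inputs and outputs of algorithms are rational. Constants in $\lesssim$ depend only on $d$.

\subsection{Formulation}

An \emph{instance} consists of a design, an ensemble of $T$ trees with $m$ leaves in total, an integer $K\ge1$, and responses $y_i=f^*(x_i)$. The unknown function $f^*$ is a linear combination of at most $K$ leaves. The task is to return a rule set $g$ with small error $\|g-f^*\|_n^2$. The rules of $g$ need not come from the ensemble.

An instance is \emph{additive} if $T=d$ and tree $j$ splits only on feature $j$. In that case $f^*$ has no interactions. An additive instance is \emph{$\varepsilon$-sparse} if its trees have depth at most $\lceil\log_2m\rceil$, every leaf contains a design point, and
\[
K\le m^{\varepsilon},\qquad m\le n,\qquad 0\le f^*(x_i)\le d\quad\text{for all } i.
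\]

\subsection{The Benchmark}

With rule-weighting and no ridge penalty, the estimator $\widehat f$ of \citet{liu} minimizes squared error over combinations of at most $K$ nodes, none an ancestor of another. Each node is scaled by its mean response. Suppose that the responses carry independent $N(0,\sigma^2)$ noise and the trees have depth at most $D$. Their Theorem~1 states that, with probability at least $1-\delta_0$,
\begin{equation}\label{eq:oracle}
\|\widehat f-f^*\|_n^2\lesssim\inf_f\|f-f^*\|_n^2+\sigma^2\,\frac{KD\log(end)+\log(1/\delta_0)}{n},
\end{equation}
where the infimum is over the same combinations.

\section{Optimization Algorithms}\label{sec:alg}

This section gives one algorithm that keeps the order low and two that keep the number of rules low. The proofs are in Appendix~\ref{app:alg}.

\subsection{An Algorithm with Low Order}\label{sec:low}

Put $h=\lceil T/2\rceil$. Let $a_i\in\{0,1\}^m$ mark the $T$ leaves that contain $x_i$. Then $y_i=\langle a_i,\beta\rangle$ for a vector $\beta$ with at most $K$ nonzero entries. We call $\langle v,\beta\rangle$ the \emph{value} of $v$. The algorithm maintains a subspace $\cK\subseteq\R^m$ on which it knows all values. It uses three notions.

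\begin{itemize}
\item A vector is \emph{short} if it has integer entries and $\ell_1$ norm at most $2h$.
\item An \emph{extension} of a short vector $c\notin\cK$ is a short $v\in\cK$ that agrees with $c$ on $\supp c$. Its \emph{petal} is the nonempty set $\supp v\setminus\supp c$.
\item A nonzero short $v\in\cK$ is \emph{primitive} if no restriction of $v$ to a nonempty proper subset of its support lies in $\cK$.
\end{itemize}

\noindent\textbf{Algorithm 1:}
\begin{enumerate}
\item Set $\cK=\operatorname{span}\{a_1,\dots,a_n\}$.
\item For each short $c\notin\cK$, greedily choose a maximal family of extensions with disjoint petals. If it has more than $2K$ members, add $c$ to $\cK$, assign it their majority value, and restart this step.
\item Let $S_0$ be the union of the supports of the primitive vectors with nonzero value. Join two leaves if they lie in the support of a common primitive vector. Let $S$ be the set of leaves within distance $4h+2$ of $S_0$.
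\item Fit the responses by least squares on all intersections of at most $h$ leaves from $S$, including the constant rule.
\end{enumerate}

\begin{theorem}\label{thm:upper}
Fix $T$. On every (noiseless) instance with $T$ trees, Algorithm~1 runs in polynomial time and fits the responses exactly. It returns at most $(2K)^{C_T}$ rules, where $C_T$ depends only on $T$, and each rule is an intersection of at most $\lceil T/2\rceil$ leaves. On additive instances, every rule has order at most $\lceil d/2\rceil$.
\end{theorem}

The set $S$ need not contain the leaves of $f^*$. The intersections in Step~4 compensate for the leaves that are missed.

\subsection{Algorithms with Few Rules}\label{sec:few}

A smaller exponent is available if the order is unrestricted. Part (a) below is the standard dynamic program for optimal trees \citep{donoho,chatterjee}.

\begin{proposition}\label{prop:few}
Fix $d\ge3$. The following can be computed in polynomial time.
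\begin{enumerate}
\item[(a)] For arbitrary data, a tree with at most $(2K+1)^d$ leaves whose training error is no larger than that of any set of $K$ rules.
\item[(b)] For a (noiseless) additive instance, an exact fit with at most $(K+1)(2K+1)^{d-2}$ rules.
\end{enumerate}
\end{proposition}

\section{Computational and Statistical Theory}\label{sec:theory}

We now show that the losses in \S\ref{sec:alg} cannot be avoided. The proofs are in Appendix~\ref{app:theory}.

\medskip\noindent\textbf{Assumption.}
The \emph{Clique Hypothesis} states that no randomized algorithm decides whether a graph on $M$ vertices has a $k$-clique in time $F(k)M^{C}$, with $F$ computable and $C$ independent of $k$. This is the randomized form of $\mathrm{FPT}\ne\mathrm{W[1]}$ \citep{downey}.

\medskip\noindent\textbf{Results.}
Throughout, $h=\lceil d/2\rceil$.

\begin{theorem}\label{thm:lower}
Assume the Clique Hypothesis. For every $d\ge3$ there is $c_d>0$ such that the following holds for each $\varepsilon\in(0,1)$. No randomized polynomial-time algorithm returns, with probability at least $2/3$ on every $\varepsilon$-sparse additive instance, a rule set $g$ such that
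\begin{enumerate}
\item[(i)] $\|g-f^*\|_n^2\le c_d$;
\item[(ii)] $g$ has at most $m^{1-\varepsilon}$ rules; and
\item[(iii)] at most $K^{h-\varepsilon}$ of these rules have order $h$ or more.
\end{enumerate}
\end{theorem}

\begin{remark}
Some version of (ii) is necessary, because least squares on all $m$ leaves gives an exact fit of order one. On noiseless additive instances, Theorems~\ref{thm:upper} and~\ref{thm:lower} thus describe an abrupt change. At order $h$, an efficient algorithm needs a number of rules that depends only on $K$ and $d$. At order $h-1$, it needs in the worst case nearly as many rules as the ensemble has leaves.
\end{remark}

\begin{remark}
The algorithm in Theorem~\ref{thm:lower} may ignore the given trees or grow its own. The result therefore also covers methods that construct rule sets or sums of trees directly from the data.
\end{remark}

\begin{corollary}\label{cor:gap}
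Assume the Clique Hypothesis, and fix $d\ge3$, $0<\varepsilon\le1/(h+1)$ and a rational $\sigma\ge0$. Consider $\varepsilon$-sparse additive instances whose responses are observed with independent $N(0,\sigma^2)$ noise. No polynomial-time estimator attains error at most $c_d$ with probability $2/3$ on all of them if it is limited to
\begin{enumerate}
\item[(a)] $K^{h-\varepsilon}$ rules of any order, or
\item[(b)] $m^{1-\varepsilon}$ rules of order less than $h$, such as nodes of the ensemble.
\end{enumerate}
For $\sigma>0$, the benchmark satisfies $\|\widehat f-f^*\|_n^2\lesssim\sigma^2n^{\varepsilon-1}\log^2n$ on each of these instances, with probability at least $1-1/n$.
\end{corollary}

Part (a) and Proposition~\ref{prop:few} place the optimal exponent of $K$ between $\lceil d/2\rceil$ and $d$. For noiseless additive instances the upper bound is $d-1$, so the two bounds meet at $d=3$.

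\medskip\noindent\textbf{Scope.}
The lower bound is a worst-case statement. Its instances have strongly dependent features and large contributions that cancel. Dependence is essential: on a full product grid, expansion in orthants represents any $K$ rules by at most $2^dK$. We do not determine the exact exponent for $d\ge4$. We also do not know whether Theorem~\ref{thm:upper} extends to noisy responses, or to functions built from $K$ internal nodes.

\appendix

\section{Proofs for the Algorithms in Section~\ref{sec:alg}}\label{app:alg}

\subsection{Proof of Theorem~\ref{thm:upper}}

\noindent\textbf{Running time.}
In Step~2, at most $K$ of the disjoint petals meet $\supp\beta$. Every other extension in the family has the value of $c$, so the majority is correct. Each restart increases $\dim\cK$, and there are only polynomially many short vectors. We may take $\beta$ to be a basic solution on its support, so all values have polynomial bit length. Hence the algorithm runs in polynomial time. From now on, $\cK$ is the final subspace.

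\medskip\noindent\textbf{Size.}
For each short $c\notin\cK$, maximality gives a set of at most $4hK$ leaves that meets the petal of every extension of $c$. We can therefore generate all primitive vectors containing a given leaf by branching. First choose the entry at that leaf. While the current vector $c$ is outside $\cK$, choose one of its at most $4hK$ leaves and one of at most $4h$ nonzero entries. At most $2h$ entries are chosen. Thus each leaf lies in at most $\Delta=(16h^2K)^{2h}$ primitive vectors.

A vector with nonzero value meets $\supp\beta$, so $|S_0|\le2hK\Delta$ and $|S|\le2hK\Delta(2h\Delta)^{4h+2}$. Step~4 uses at most $(|S|+1)^h$ rules, which gives the stated bound.

\medskip\noindent\textbf{Layers.}
Let \emph{layer $\rho$} consist of the leaves at distance $\rho\in\{0,1,\dots,\infty\}$ from $S_0$. Write $v_{<\rho}$ and $v_{>\rho}$ for the restrictions of $v$ to the lower and higher layers. We say that $v$ \emph{avoids} a layer if it vanishes there.

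Every short $v\in\cK$ is a sum of primitive vectors with disjoint supports, as one sees by splitting it repeatedly. A primitive vector lies within two consecutive layers, or within layer $\infty$. It has value zero unless it lies in layer $0$. Consequently, for finite $\rho\ge1$,
\begin{equation}\label{eq:split}
v\in\cK\text{ is short and avoids layer }\rho
\quad\Longrightarrow\quad
v_{<\rho}\in\cK\ \text{ and }\ \langle v_{>\rho},\beta\rangle=0 .
\end{equation}

\medskip\noindent\textbf{A function of half the ensemble.}
Let $u$ be an integer vector with $\|u\|_1\le h$. A \emph{representative} of $u$ is an integer vector of least $\ell_1$ norm in $u+\cK$. Let $\rho(u)$ be the least $\rho\ge1$ such that some representative $v$ avoids layer $\rho$. Since $\|v\|_1\le h$, we have $\rho(u)\le h+1$. For such a $v$, define
\[
\phi(u)=\langle u-v_{>\rho(u)},\beta\rangle .
\]
The difference of two choices of $v$ is short, so by \eqref{eq:split} the choice does not matter. The subtracted term depends only on the coset of $u$. Therefore
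\begin{equation}\label{eq:potential}
\phi(u)-\phi(u')=\langle u-u',\beta\rangle\qquad\text{whenever }u-u'\in\cK .
\end{equation}

We claim that $\phi(u)$ depends only on the restriction of $u$ to $S$. Suppose that $u$ and $u'$ agree on $S$, with $\rho:=\rho(u)\le\rho(u')$. Let $v$ be a representative of $u$ that avoids layer $\rho$, and let $v'$ be a representative of $u'$. Among the $3h+1$ layers $h+2,\dots,4h+2$, some layer $\tau$ is avoided by $u$, $v$ and $v'$, and hence also by $u'$.

Apply \eqref{eq:split} to $u-v$ and to $u'-v'$. Since $u_{<\tau}=u'_{<\tau}$, we obtain $v_{<\tau}-v'_{<\tau}\in\cK$. It follows that
\[
w:=v_{<\tau}+v'_{>\tau}\in u'+\cK,\qquad v'_{<\tau}+v_{>\tau}\in u+\cK .
\]
The norms of these two vectors add up to $\|v\|_1+\|v'\|_1$, so both have least norm in their cosets. Thus $w$ is a representative of $u'$ that avoids layer $\rho$, and $\rho(u')=\rho$. By \eqref{eq:split} again,
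\[
\phi(u)-\phi(u')=\langle u-v_{>\rho}-u'+w_{>\rho},\beta\rangle
=\langle(u-v)_{>\tau}-(u'-v')_{>\tau},\beta\rangle=0 .
\]

\medskip\noindent\textbf{Exact fit.}
Write $a_i=u_i-u_i'$, where $u_i$ marks the leaves of $x_i$ in the first $h$ trees and $-u_i'$ marks those in the remaining trees. By \eqref{eq:potential}, $y_i=\phi(u_i)-\phi(u_i')$. By the claim, each term depends only on which leaf of $S$, if any, contains $x_i$ in each of at most $h$ trees. For one tree, such functions are spanned by the constant and the leaves in $S$. Taking products shows that both terms lie in the span used in Step~4. \qed

\subsection{Proof of Proposition~\ref{prop:few}}

(a) The endpoints of $K$ rules cut each axis into at most $2K+1$ intervals. The rule set is constant on each cell of the resulting grid, and a tree realizes this grid. At most $n^{2d}$ nonempty subsets of the design are cut out by boxes. For each of them, and each leaf budget up to $n$, the best tree is found recursively by trying all first splits and all divisions of the budget.

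(b) Consider a box in the first $d-2$ features. Define its cost as one plus the least number of leaves of the last two trees that, with an intercept $c$, fit the points in the box. The cost is infinite if no fit exists. The grid determined by $f^*$ has at most $(2K+1)^{d-2}$ cells, each of cost at most $K+1$. The recursion in (a) finds a recursive partition of least total cost, so it remains to compute the cost of one box.

View the points in the box as edges of a bipartite graph on the leaves. If a fit exists, there is one with $c=0$; call its leaf weights $\alpha$. On each connected component, every fit has weights $\alpha+s-c$ on one side and $\alpha-s$ on the other, for some $s$. Given $c$, the best $s$ makes some weight zero and can be found by enumeration. If an optimal fit has zeros at leaves $\ell,\ell'$ on opposite sides of a component, then $c=\alpha_\ell+\alpha_{\ell'}$. Otherwise the same zeros can be obtained with $c=0$. So at most $m^2+1$ intercepts need to be tried. \qed

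\section{Proofs of the Results in Section~\ref{sec:theory}}\label{app:theory}

We use two lemmas, which are proved in \S\ref{app:linear} and \S\ref{app:gap}. Put $r=h-1$, so that $r\ge1$ and $d\ge2r+1$.

The first lemma concerns a system of equations
\begin{equation}\label{eq:triples}
\sum_{u\in C}\xi_u=b_C,\qquad 1\le|C|\le3,
\end{equation}
in which every variable occurs. A \emph{symbol} is a vector indexed by the variables, supported in some $C$, with entries in $\{0,\dots,r\}$. The zero vector and all unit vectors $e_u$ are symbols. A \emph{tuple of $C$} is a $d$-tuple of symbols with sum $t\one_C$ for some $t\in\{0,\dots,r\}$. Its \emph{label} is $tb_C$.

\begin{lemma}\label{lem:linear}
Let $G$ be a function of $d$ symbols that is a sum of functions of at most $r$ arguments each. Suppose that $G$ is within $\eta_C$ of the label on every tuple of $C$. Then there are numbers $\lambda_u$ such that
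\[
\Big|\sum_{u\in C}\lambda_u-b_C\Big|\lesssim\eta_C\qquad\text{for every }C,
\]
and $\lambda_u=\lambda_v$ whenever replacing $e_u$ by $e_v$ in an argument never changes $G$.
\end{lemma}

The second lemma supplies hard systems. A \emph{sum equation} states that one variable equals a sum, possibly empty, of variables. The notation $O_k(1)$ stands for a computable constant depending only on $k$.

\begin{lemma}\label{lem:gap}
Let $6\le A\le k$ be integers, and let a graph on $M=2^\mu$ vertices be given, with $M$ sufficiently large in terms of $k$. In randomized time $M^{O(A)}$ one can construct a system of sum equations, each with at most $M^2$ summands, and a distinguished variable $\xi_*$, with the following properties.
\begin{enumerate}
\item[(i)] There are between $M^A$ and $M^A\mu^{O_k(1)}$ variables. Each occurs in at least one and at most $\mu^{O_k(1)}$ equations.
\item[(ii)] If the graph has a $k$-clique, there is a solution with $\xi_*=1$ and at most $\mu^{O_k(1)}$ nonzero entries.
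\item[(iii)] If it has none, then with probability at least $1-2/M^2$ the following holds. Every vector with at most $M^{A-5}$ nonzero entries that satisfies each equation to within $\eta$ has $|\xi_*|\le M^{O_k(1)}\eta$.
\end{enumerate}
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:lower}}

Fix $d$ and $\varepsilon$, and set
\[
q=\lceil4h/\varepsilon\rceil,\qquad A=\lceil(q+8)/\varepsilon\rceil,\qquad Q=M^q,\qquad K=QM^3 .
\]
We reduce from $k$-Clique, padding the graph with isolated vertices so that $M$ is a power of two. We may assume that $k\ge A$ and that $M$ exceeds any given computable function of $k$, since exhaustive search handles the other cases within the required time. Asymptotic statements refer to $M\to\infty$ with $k$ fixed.

\medskip\noindent\textbf{The equations.}
Start from the system of Lemma~\ref{lem:gap}, which we call the \emph{core}. For every core variable $u$, add a companion $o(u)$ and the equation $\xi_{o(u)}=0$. Put $s=\mu^2$, and add the chain
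\[
\zeta_0=1,\qquad \zeta_i=\zeta_{i-1}+\zeta_{i-1}\quad(1\le i\le s),
\]
in which $\zeta_s$ is the variable $\xi_*$. We call the equation that defines $\zeta_i$ \emph{stage $i$}.

Next, replace every sum equation $\xi_0=\xi_1+\dots+\xi_l$ with $l\ge1$ by the following $2l+2$ equations, using fresh variables $\gamma_i,\bar\gamma_i$:
\[
\gamma_0=0,\qquad \gamma_{i-1}+\xi_i+\bar\gamma_i=0,\quad \bar\gamma_i+\gamma_i=0\quad(1\le i\le l),\qquad \xi_0+\bar\gamma_l=0 .
\]
The error in the original equation is at most the sum of the errors in these. We obtain a system of the form \eqref{eq:triples}, with $N\le M^{A+2+o(1)}$ equations. All right sides are zero, except in stage $0$.

Give each of the at most six equations from stage $i$ the multiplicity $w_C=\lceil N/(i+1)^2\rceil$, and give all other equations multiplicity one. The multiplicities add up to $O(N)$.

\medskip\noindent\textbf{The instance.}
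List the symbols so that $e_{o(u)}$ immediately precedes $e_u$ for every core variable $u$. Let $P$ be the length of the list. Each feature takes the values $1,\dots,QP$, which we identify with $Q$ consecutive copies of the list. Tree $j$ is a balanced tree on feature $j$ with one leaf per value.

For every equation $C$, every tuple of $C$, and each of the $Q^d$ ways to choose one copy per feature, include the corresponding point $w_C$ times. Its response is the label of the tuple.

The number of tuples of $C$ is bounded in terms of $d$, so $NQ^d\le n\lesssim NQ^d$. Also $m=dQP$ satisfies $M^A\le m\le M^{A+q+3}$. By the choice of $A$,
\begin{equation}\label{eq:sizes}
K\le m^\varepsilon,\qquad 2dm^{1-\varepsilon}\le M^{A-5},\qquad m\le n .
\end{equation}
The responses lie in $[0,r]$. Every leaf contains a point, because a symbol $z$ supported in $C$ can be completed by $r\one_C-z$ and zeros. The size of the instance is polynomial in $M$, with an exponent that does not depend on $k$.

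\medskip\noindent\textbf{If there is a clique.}
Multiply the solution in Lemma~\ref{lem:gap}(ii) by $2^s$, and extend it to a solution $\xi$ of all the equations. By Lemma~\ref{lem:gap}(i), at most $M^{2+o(1)}$ equations contain a nonzero variable. Give each leaf with symbol $z$ the weight $\langle z,\xi\rangle$. On a tuple of $C$ the weights add up to $t\langle\one_C,\xi\rangle=tb_C$, which is the response. At most $dQ(r+1)^3M^{2+o(1)}\le K$ weights are nonzero. We therefore have an $\varepsilon$-sparse additive instance.

\medskip\noindent\textbf{If there is no clique.}
Condition on the event in Lemma~\ref{lem:gap}(iii). Suppose that $g$ satisfies (ii) and (iii) of the theorem, and has mean squared error at most $c_d$ against the responses. We derive a contradiction when $c_d$ is small enough in terms of $d$.

Choose one copy for each feature, independently and uniformly. The indicator of an interval is nonconstant on at most two copies. Hence the probability that some rule of $g$ depends on $h$ or more features within the chosen copies is at most
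\[
K^{h-\varepsilon}\,2^d(2/Q)^h\lesssim M^{3h}Q^{-\varepsilon}=o(1).
\]
By Markov's inequality, the mean squared error on the chosen copies is at most $2c_d$ with probability at least $1/2$. Fix a choice for which this error bound holds and no such rule exists. There $g$ defines a function $G$ as in Lemma~\ref{lem:linear}, with
\[
\eta_C\lesssim\sqrt{c_dN/w_C}.
\]

Let $\lambda$ be the vector given by that lemma. It satisfies stage $i$ up to an error $\lesssim(i+1)\sqrt{c_d}$. Therefore
\[
|2^{-s}\lambda_*-1|\lesssim\sqrt{c_d}\sum_{i\ge0}(i+1)2^{-i},
\]
and a suitable choice of $c_d$ gives $\lambda_*\ge2^{s-1}$. Every other equation holds up to $O(\sqrt N)$. In particular, $|\lambda_{o(u)}|\lesssim\sqrt N$.

Within the chosen copies, one rule separates at most $2d$ of the adjacent pairs $(e_{o(u)},e_u)$. Thus $\lambda_u=\lambda_{o(u)}$ for all but at most $2dm^{1-\varepsilon}$ core variables. Set every core entry with $\lambda_u=\lambda_{o(u)}$ to zero. By \eqref{eq:sizes}, the resulting core vector has at most $M^{A-5}$ nonzero entries. It satisfies each core equation up to $O(M^2\sqrt N)$, and its distinguished entry is at least $2^{\mu^2-1}-O(\sqrt N)$. This exceeds $M^{O_k(1)}$ for large $M$, contrary to Lemma~\ref{lem:gap}(iii).

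\medskip\noindent\textbf{Conclusion.}
Suppose that an algorithm as in the theorem exists. Run it on the constructed input for its polynomial time bound. Accept if its output satisfies (ii) and (iii) and has mean squared error at most $c_d$ against the responses. This accepts with probability at least $2/3$ if there is a clique, and at most $2/M^2$ otherwise, contradicting the Clique Hypothesis. \qed

\subsection{Proof of Corollary~\ref{cor:gap}}

In case (a), $K^{h-\varepsilon}\le m^{\varepsilon h}\le m^{1-\varepsilon}$. So in both cases the output satisfies (ii) and (iii) of Theorem~\ref{thm:lower}. The reduction can add the Gaussian noise itself, to the precision that the estimator reads, and test the output against the noiseless responses. This proves the lower bounds.

For $\sigma>0$, all leaf means are nonzero almost surely, and no leaf is an ancestor of another. The infimum in \eqref{eq:oracle} is therefore zero. Take $\delta_0=1/n$, and use $K\le n^\varepsilon$ and $D\lesssim\log n$. \qed

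\subsection{Proof of Lemma~\ref{lem:linear}}\label{app:linear}

\noindent\textbf{Symmetrization.}
For $I\subseteq\{1,\dots,d\}$, put $G_I(z_I)=\sum_{J\subseteq I}(-1)^{|I\setminus J|}G(z_J,0)$, where the arguments outside $J$ are set to the zero symbol. Then $G=\sum_IG_I$. The term $G_I$ vanishes if $|I|>r$, or if one of its arguments is zero. The average of $G$ over all permutations of its arguments therefore has the form
\[
\bar G(z)=\sum_{|I|\le r}\theta(z_I),
\]
where $\theta$ is symmetric and vanishes when an argument is zero. We use this formula to define $\bar G$ on lists of symbols of \emph{any} length. Inserting or deleting zeros does not change $\bar G$. Set
\[
\lambda_u=\sum_{i=1}^r\frac{(-1)^{i-1}}{i}\,\theta(\underbrace{e_u,\dots,e_u}_{i}).
\]
If $G$ does not distinguish $e_u$ from $e_v$, then neither does $\theta$, and $\lambda_u=\lambda_v$.

\medskip\noindent\textbf{Merging pairs.}
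Fix $C$ and $t\in\{0,\dots,r\}$, and consider a list of nonzero symbols with sum $t\one_C$. Its length is at most $3r$. We claim that $|\bar G-tb_C|\lesssim\eta_C$ on every such list. If the length is at most $d$, we pad the list with zeros and use the hypothesis.

Otherwise the length is at least $2r+2$, so we can select $r+1$ disjoint pairs of positions. For $J\subseteq\{1,\dots,r+1\}$, let $z^J$ be the list in which each pair $(z,z')$ indexed by $J$ is replaced by $(z+z',0)$. A term $\theta(z_I)$ involves at most $r$ positions, and so misses some pair. Hence
\begin{equation}\label{eq:merge}
\sum_J(-1)^{|J|}\big(\bar G(z^J)-tb_C\big)=0 .
\end{equation}
For $J\ne\emptyset$, the list $z^J$ consists of symbols, has the same sum, and is shorter once zeros are deleted. By \eqref{eq:merge}, each unit of length beyond $d$ multiplies the error bound by at most $2^{r+1}$. This proves the claim.

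\medskip\noindent\textbf{The linear coefficient.}
Take the list with $t$ copies of $e_u$ for each $u\in C$. On this list $\bar G$ equals
\[
p(t)=\sum_{(i_u):\ \sum i_u\le r}\ \prod_{u\in C}\binom{t}{i_u}\ \theta\big(i_u\text{ copies of }e_u\text{ for each }u\in C\big),
\]
a polynomial of degree at most $r$. A term with two positive indices is divisible by $t^2$. For $i\ge1$, the coefficient of $t$ in $\binom ti$ is $(-1)^{i-1}/i$. Thus the coefficient of $t$ in $p$ is $\sum_{u\in C}\lambda_u$. By the claim, $|p(t)-tb_C|\lesssim\eta_C$ at $t=0,\dots,r$. Lagrange interpolation gives the same bound, up to a constant, for the linear coefficient of $p(t)-tb_C$. \qed

\subsection{Proof of Lemma~\ref{lem:gap}}\label{app:gap}

We build a code in which every unit vector has a very sparse encoding, but whose distance is large for a suitable measure on the coordinates. We then discard the light coordinates of its $k$-th tensor power. Identify the vertices with $[M]=\{1,\dots,M\}$.

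\medskip\noindent\textbf{Hashing.}
For each \emph{level} $j\in\{0,\dots,\mu\}$, take $6\mu$ maps $[M]\to[2^j]$. At level $\mu$ they are the identity, and at the other levels they are independent and uniformly random. There are $H=6\mu(\mu+1)$ maps in total. A map \emph{isolates} an element of a set $Z$ if no other element of $Z$ has the same image. With probability at least $1-2/M^2$:
\begin{quote}
$(\ast)$ For every nonempty $Z\subseteq[M]$, some map at a level $j$ with $2^j<128|Z|$ isolates at least half of the elements of $Z$.
\end{quote}
To see this, let $\nu=|Z|$ and $j=\lceil\log_2(64\nu)\rceil$. If $j\ge\mu$, use the identity. Otherwise, reveal a map of level $j$ on $Z$ one element at a time. Each element repeats an earlier image with probability at most $1/64$. So there are at least $\nu/4$ repeats with probability at most $2^\nu64^{-\nu/4}=2^{-\nu/2}$. With fewer repeats, more than half of $Z$ is isolated. All $6\mu$ maps fail with probability at most $M^{-3\nu}$, and a union bound over $Z$ proves $(\ast)$. We assume $(\ast)$ from now on; it is needed only for part (iii).

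\medskip\noindent\textbf{The code.}
Let $\Omega$ be the set of pairs consisting of a map and a point of its codomain. For $\omega\in\Omega$, let $B_\omega\subseteq[M]$ be the preimage of that point. If $\omega$ has level $j$, give it mass $\pi(\omega)=1/(H2^j)$. This is a probability measure, and we also write $\pi$ for its products.

A \emph{codeword} on $\Omega$ is a function $\omega\mapsto\sum_{a\in B_\omega}\psi(a)$ with $\psi\in\R^M$. A codeword on $\Omega^p$ is an element of the $p$-th tensor power of this space. Equivalently, it is a codeword on every axis-parallel line. Put $\delta=1/(512H)$.

\begin{lemma}\label{lem:decode}
(a) If $U\subseteq\Omega$ and $\pi(\Omega\setminus U)<\delta$, there is a linear map $\Pi_U$ from functions on $U$ to codewords that recovers every codeword from its restriction to $U$. It satisfies $\|\Pi_Uf\|_\infty\le M^4\|f\|_\infty$.

(b) If a codeword on $\Omega^p$ is bounded by $\eta$ outside a set of measure less than $\delta^p$, then it is bounded by $M^{4p}\eta$ everywhere.
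\end{lemma}

\begin{proof}
(a) We determine $\psi$ in rounds. Let $Z$ be the set of entries not yet determined, and take the map from $(\ast)$. Its points have mass greater than $1/(128H|Z|)$, so fewer than $|Z|/4$ of them lie outside $U$. Thus at least $|Z|/4$ points $\omega\in U$ of this map have $B_\omega\cap Z$ equal to a single element $a$. For each of them, set
\[
\psi(a)=f(\omega)-\sum_{a'\in B_\omega\setminus\{a\}}\psi(a').
\]
These sets $B_\omega$ are disjoint. If the determined entries have $\ell_1$ norm $L$ before the round, their norm afterwards is at most $2L+M\|f\|_\infty$. There are at most $3\mu$ rounds, so $\|\psi\|_1\le M^4\|f\|_\infty$. Let $\Pi_Uf$ be the codeword of $\psi$. The choices made do not depend on $f$, so $\Pi_U$ is linear.

(b) The case $p=1$ follows from (a). For $p>1$, let $U$ consist of the first coordinates at which the section of the exceptional set has measure less than $\delta^{p-1}$. Then $\pi(\Omega\setminus U)<\delta$. Apply induction to these sections, and then apply $\Pi_U$ in the first coordinate.
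\end{proof}

A \emph{plane} in $\Omega^p$ is obtained by fixing all but two coordinates. The next lemma is a weighted, approximate form of the local test for tensor codes.

\begin{lemma}\label{lem:test}
Let $p\ge2$, $\xi:\Omega^p\to\R$ and $E\subseteq\Omega^p$. Suppose that, on every plane not contained in $E$, the function $\xi$ is uniformly within $\eta$ of a codeword. Then there is a codeword $W$ on $\Omega^p$ with $|\xi-W|\le M^{O_p(1)}\eta$ outside a set of measure at most $H^{O_p(1)}\pi(E)$.
\end{lemma}

\begin{proof}
Call a quantity \emph{small} if its absolute value is at most $M^{O_p(1)}\eta$. For $p=2$, either the conclusion holds everywhere or $\pi(E)=1$.

Let $p\ge3$. For $t=1,2,3$, apply induction on each hyperplane obtained by fixing coordinate $t$. This gives a function $W_t$ that is a codeword in every direction other than $t$. All three differences $\xi-W_t$ are small outside a set $X$ with $\pi(X)\le H^{O_p(1)}\pi(E)$.

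For $t\in\{1,2\}$, call $(\omega_t,\omega_3)$ \emph{light} if $X$ has conditional measure less than $\delta^{p-2}$ once these two coordinates are fixed. On that section $W_t-W_3$ is a codeword. By Lemma~\ref{lem:decode}(b), it is small on the whole section of a light pair. Let $U_t$ be the set of $\omega_t$ for which the $\omega_3$ that do not form a light pair with it have measure less than $\delta/2$. By Markov's inequality,
\[
\pi(\Omega\setminus U_t)\le2\pi(X)/\delta^{p-1}.
\]
If this bound is at least $\delta$, then $\pi(X)\ge\delta^p/2$, and the lemma holds with all of $\Omega^p$ as the exceptional set. So assume that it is less than $\delta$.

Fix $\omega_1\in U_1$ and $\omega_2\in U_2$. Comparison with $W_3$ shows that $W_1-W_2$ is small for all $\omega_3$ outside a set of measure less than $\delta$. This difference is a codeword in direction $3$, so it is small for every $\omega_3$.

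Let $W$ be the result of applying $\Pi_{U_1}$ to $W_1$ in direction $1$. By linearity, $W$ is a codeword in all directions. The same operation leaves $W_2$ unchanged, so $W-W_2$ is small whenever $\omega_2\in U_2$. Hence $\xi-W$ is small outside $X\cup\{\omega_2\notin U_2\}$.
\end{proof}

\noindent\textbf{The system.}
Using one of the identity maps, regard each vertex $a$ as a point of $\Omega$ with $B_a=\{a\}$. Introduce a variable $\xi(\omega)$ for every $\omega\in\Omega^k$ whose levels add up to at most $A\mu$. Fix a point $\omega^*$ whose coordinates all have level zero, and put $\xi_*=\xi(\omega^*)$.

Call a plane \emph{inner} if the levels of its fixed coordinates add up to at most $(A-2)\mu$. All points of an inner plane are variables. On each inner plane, showing only the two free coordinates, impose
\begin{align}
\xi(\omega,\omega')&=\sum_{a\in B_\omega}\ \sum_{a'\in B_{\omega'}}\xi(a,a')&&\text{for all }\omega,\omega'\in\Omega,\label{eq:sum}\\
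\xi(a,a')&=0&&\text{if the vertices $a,a'$ are equal or nonadjacent.}\label{eq:edge}
\end{align}
Also include the equation $\xi(\omega)=\xi(\omega)$ for every variable, so that each one occurs.

Each of the $H^k$ choices of maps contributes at most $M^A$ variables. A choice with $A$ maps at level $\mu$ and the rest at level zero contributes exactly $M^A$. A variable occurs in $O(k^2H^2)$ equations. This proves (i).

If $a_1,\dots,a_k$ is a clique, then $\xi(\omega)=\prod_t\one\{a_t\in B_{\omega_t}\}$ is a solution. It has $\xi_*=1$ and at most $H^k$ nonzero entries. This proves (ii).

\medskip\noindent\textbf{Proof of (iii).}
Let $\xi$ be as in (iii), extended by zero to $\Omega^k$. Let $E$ be the union of the planes that are not inner and contain a nonzero entry. Each has measure at most $M^{2-A}$, so $\pi(E)\le k^2M^{-3}$. On an inner plane, $\xi$ is within $\eta$ of a codeword by \eqref{eq:sum}. On any other plane not contained in $E$, it is zero. Lemma~\ref{lem:test} gives a codeword $W$ with $|\xi-W|\le M^{O_k(1)}\eta$ outside a set $X$ of measure at most $M^{-3+o(1)}$.

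Fix two coordinates at equal or nonadjacent vertices. The resulting section has measure $(HM)^{-2}$, so $X\cup E$ occupies a fraction at most $M^{-1+o(1)}<\delta^{k-2}$ of it. At its other points $|\xi|\le\eta$, either by \eqref{eq:edge} or because $\xi$ vanishes there. By Lemma~\ref{lem:decode}(b), $|W|\le M^{O_k(1)}\eta$ on the whole section.

Since there is no $k$-clique, every $k$-tuple of vertices lies in such a section. The value $W(\omega^*)$ is the sum of $W$ over all $M^k$ of these tuples, so $|W(\omega^*)|\le M^{O_k(1)}\eta$. Finally, $\pi(\omega^*)=H^{-k}>\pi(X)$, so $\omega^*\notin X$. Therefore $|\xi_*|\le M^{O_k(1)}\eta$. \qed

\end{document}
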